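# Partial Support Recovery from the Mean Likelihood of Wrong Supports

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Locating the non-zero entries of a sparse signal from noisy linear samples is a basic task in compressed sensing. Reeves [1] showed that a prescribed fraction of these locations can be found even when the number of samples per dimension and the signal-to-noise ratio (SNR) stay fixed as the dimension grows. His main result, Theorem 4.1 of [1], gives an explicit sampling density at which the maximum likelihood (ML) estimator succeeds with exponentially high probability. This paper gives a shorter proof of that theorem.

### 1.1 Our Contributions

- **A proof without tail bounds:** The ML estimator can fail only if the wrong supports together have at least the likelihood of the true one. The mean of their total likelihood is a Gaussian integral, and Hölder's inequality converts it into an error bound. We use no chi-squared tail estimate, no threshold on the residuals, and no optimized Chernoff exponent.

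- **A simpler and stronger condition:** Let $S$ be the SNR carried by the missed entries. The theorem in [1] involves the function $\log S+1/S-1$ and requires $S>1$. Our argument produces the larger function $\log(2+S)-1$ and requires only $S>e-2$.

### 1.2 Overview of Related Work

Wainwright [2] analyzed the ML estimator for exact recovery. For partial recovery, Reeves [1] separates the true residual from the wrong ones by a threshold. He conditions on the projected noise, compares non-central chi-squared variables with central ones, and applies upper and lower tail bounds.

Akçakaya and Tarokh [3, proof of Lemma 3.3] observed that the missed part of the signal acts as additional Gaussian noise, so each residual is exactly a scaled central chi-squared variable. We use their observation. Combining it with a threshold and two Chernoff bounds is the shortest earlier route to Reeves's theorem that we know. That route gives the first of the two ML bounds of Reeves and Gastpar [4, Theorem 1], and we compare it with ours in Section 3.3.

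Bounding an error indicator by a fractional power of a sum of likelihood ratios is Gallager's idea [5]. Aksoylar, Atia and Saligrama [6] apply Gallager-type bounds to support recovery. Rahnama Rad [7] uses the chi-squared moment generating function in a pairwise error bound for the ML estimator, with different constants. Our contribution is to observe that the plain mean of the likelihood, with no exponent fitted to the candidate support, already gives Reeves's theorem in full.

## 2 Problem Setup

### 2.1 Sampling Model

The signal $x\in\mathbb R^n$ has support $K$ of known size $k$. We observe $\Phi$ and

$$y=\Phi x+w,$$

where $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $w\sim\mathcal N(0,\sigma_w^2I_m)$, and $x,\Phi,w$ are independent. As $n\to\infty$, we assume $k/n\to\Omega\in(0,1)$ and $m/n\to\rho$. A subscript $U$ selects the columns of $\Phi$, or the entries of $x$, indexed by $U$. Logarithms are natural.

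### 2.2 Support Recovery

A candidate support is a set $U\subseteq\{1,\dots,n\}$ of size $k$, and its distortion is $d(K,U)=|K\setminus U|$. Throughout, we fix a fractional distortion $\alpha\in(0,1-\Omega)$.

**Definition 2.1.** For an estimator $\hat K$ and a signal class $\mathcal X$, let $P_e=\mathbb P\{d(K,\hat K)>\alpha k\}$. This probability is averaged over $x$ if the class is stochastic and maximized over $x$ otherwise. The estimator is *asymptotically reliable* if $P_e<e^{-nc}$ for some $c>0$ and all large $n$.

With $h(p)=-p\log p-(1-p)\log(1-p)$, define

$$h(\Omega,u)=\Omega\,h(u)+(1-\Omega)\,h\!\left(\frac{\Omega u}{1-\Omega}\right).$$

Substitution shows that $h(\Omega,1-\Omega)=h(\Omega)$.

### 2.3 Sparse Signal Classes

List the non-zero entries of $x$ so that $|s_1|\le\dots\le|s_k|$, and let

$$S(u,x)=\frac1{n\sigma_w^2}\sum_{i=1}^{\lceil uk\rceil}s_i^2 .$$

**Definition 2.2.** A function $S:[\alpha,1-\Omega]\to(0,\infty)$ with $S(u)\ge S(\alpha)$ is a *power bound* for $\mathcal X$ if, for each fixed $u$ and each $t\in(0,1)$, the inequality

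$$S(u,x)\ge(1-t)S(u)$$

holds for all large $n$ in the following sense. For a non-stochastic class, it holds for every signal. For a stochastic class, it fails with probability exponentially small in $n$.

In the notation of [1], $S(u,x)=\mathsf{SNR}(x)\,u\,g(u,x)$. Definitions 2.4 and 4.3 there provide asymptotic lower bounds on $\mathsf{SNR}(x)$ and $g(u,x)$ in the same two senses, and hence the power bound

$$S(u)=\mathsf{SNR}(\mathcal X)\,u\,g(u,\mathcal X). \tag{2.1}$$

The convention $S(u)\ge S(\alpha)$ is also that of [1, Section 4.4.1]. It can always be arranged, since $S(u,x)$ is non-decreasing in $u$. We assume neither continuity of $S$ nor uniformity in $u$.

## 3 Support Recovery: Sufficient Conditions

Section 3.1 describes the estimator. Section 3.2 states the results, Section 3.3 discusses them, and Section 3.4 contains the proofs.

### 3.1 ML Support Estimation

Let $\Pi_U^\perp$ be the orthogonal projection onto the orthogonal complement of the range of $\Phi_U$. Up to a constant factor, the likelihood of $U$, maximized over the unknown coefficients, is

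$$L(U)=\max_{z\in\mathbb R^k}\exp\left(-\frac{\|y-\Phi_Uz\|^2}{2\sigma_w^2}\right)=\exp\left(-\frac{\|\Pi_U^\perp y\|^2}{2\sigma_w^2}\right).$$

The estimator $\hat K_{\rm ML}$ maximizes $L(U)$ over all candidate supports, with ties broken arbitrarily.

### 3.2 Results

With the choice (2.1), the following is Theorem 4.1 of [1]. The restriction $\rho<1$ made there is not needed.

**Theorem 3.1 (Reeves).** *Let $S$ be a power bound for $\mathcal X$. The estimator $\hat K_{\rm ML}$ is asymptotically reliable if $S(\alpha)>1$ and*

$$\rho>\Omega+\sup_{u\in[\alpha,1-\Omega]}\frac{2h(\Omega,u)}{\log S(u)+1/S(u)-1}. \tag{3.1}$$

We obtain it from a stronger statement.

**Theorem 3.2.** *Let $S$ be a power bound for $\mathcal X$. The estimator $\hat K_{\rm ML}$ is asymptotically reliable if $S(\alpha)>e-2$ and*

$$\rho>\Omega+\sup_{u\in[\alpha,1-\Omega]}\frac{2h(\Omega,u)}{\log\big(2+S(u)\big)-1}. \tag{3.2}$$

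### 3.3 Discussion

The denominator in (3.2) has a direct meaning. Let $\nu=m-k$. A support that misses entries of total SNR $S$ has mean likelihood $(2+S)^{-\nu/2}$, whereas the true support typically has likelihood about $e^{-\nu/2}$. Condition (3.2) says that the ratio of these numbers outweighs the roughly $e^{nh(\Omega,u)}$ supports at distortion $uk$.

The threshold argument starts from the same Gaussian integral as ours and then takes several more steps. It derives an upper tail bound for the true residual and a lower tail bound for each wrong residual. It optimizes the Chernoff exponent at each distortion level, takes a union bound, and moves the threshold toward the mean. We replace these steps by the single inequality (3.7), which has one small parameter $t$. Counting the supports and passing to the limit are common to both arguments.

This shortcut works because of slack in (3.1). The optimized Chernoff exponent gives the denominator

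$$\log(1+S)+\frac1{1+S}-1,$$

which appears in [4]. It exceeds ours by less than $1/(2(1+S)^2)$, so we claim no numerical improvement on [4]. However, the argument in [1] discards the noise in the wrong residuals, which turns $1+S$ into $S$. For every $S>1$, that costs more than leaving the exponent unoptimized.

### 3.4 Proofs

#### 3.4.1 Proof of Theorem 3.1

Let $S>1$ and $z=1/S$. By convexity, $e^z\le1+(e-1)z<1+2z$. Therefore

$$\log(2+S)-1=\log S+\log(1+2z)-1>\log S+1/S-1>0.$$

Since also $1>e-2$, the hypotheses of Theorem 3.1 imply those of Theorem 3.2. ∎

#### 3.4.2 Proof of Theorem 3.2

The whole analysis of the estimator is in the next lemma, which is proved in Section 3.4.3. Write

$$\nu=m-k,\qquad \theta(U)=\frac{\|x_{K\setminus U}\|^2}{n\sigma_w^2},\qquad \gamma_t=(1-t)^{-1/t},$$

and note that $\gamma_t\to e$ as $t\to0$.

**Lemma 3.1.** *Fix $x$ and a family $B$ of candidate supports. If $m>k$, then for every $t\in(0,1)$,*

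$$\mathbb P\{\hat K_{\rm ML}\in B\}\le\left[\sum_{U\in B}\left(\frac{\gamma_t}{2+\theta(U)}\right)^{\nu/2}\right]^{t/(1+t)}. \tag{3.3}$$

We take $B=\{U:d(K,U)>\alpha k\}$ and show that the sum is exponentially small.

**The margin.** The denominator in (3.2) is at least $\log(2+S(\alpha))-1>0$, and the inequality is strict. Hence $\rho>\Omega$, and there is $\epsilon>0$ such that

$$\frac{\rho-\Omega}{2}\log\frac{2+S(u)}{e}\ge h(\Omega,u)+3\epsilon\qquad\text{for all }u\in[\alpha,1-\Omega].$$

Choose a finite set $G\subset[\alpha,1-\Omega]$ that contains both endpoints and is so fine that $h(\Omega,\cdot)$ varies by at most $\epsilon/2$ between consecutive points. Since $G$ is finite and $\nu/n\to\rho-\Omega$, we can fix $t>0$ so small that, for all large $n$,

$$\left(\frac{\gamma_t}{2+(1-t)S(u)}\right)^{\nu/2}\le e^{-n(h(\Omega,u)+2\epsilon)}\qquad\text{for all }u\in G. \tag{3.4}$$

**The count.** For each integer $a$ with $\alpha k<a\le k$, let $u_a$ be the largest point of $G$ not exceeding $a/k$. For all large $n$ and all such $a$, the number of supports at distortion $a$ satisfies

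$$N_a=\binom ka\binom{n-k}a\le e^{n(h(\Omega,u_a)+\epsilon)}. \tag{3.5}$$

This follows from the standard bound $\binom Nj\le e^{Nh(j/N)}$ in two cases.

- If $a/k\le1-\Omega$, then $N_a\le e^{nh(k/n,\,a/k)}$, and $h(k/n,\cdot)\to h(\Omega,\cdot)$ uniformly on $[\alpha,1-\Omega]$.
- If $a/k>1-\Omega$, then $u_a=1-\Omega$ and $N_a\le\binom nk\le e^{nh(k/n)}$, where $h(k/n)\to h(\Omega,1-\Omega)$.

**The sum.** Call $x$ *typical* if $S(u,x)\ge(1-t)S(u)$ for every $u\in G$. A support $U$ at distortion $a$ misses $a\ge\lceil u_ak\rceil$ non-zero entries. For typical $x$, this gives

$$\theta(U)\ge S(u_a,x)\ge(1-t)S(u_a).$$

By (3.4) and (3.5), each value of $a$ then contributes at most $e^{-n\epsilon}$ to the sum in (3.3). Applying the lemma conditionally on $x$ yields

$$P_e\le\big(ke^{-n\epsilon}\big)^{t/(1+t)}+\mathbb P\{x\text{ is not typical}\}.$$

For a non-stochastic class, the last term is absent once $n$ is large. For a stochastic class, it is at most a sum of $|G|$ exponentially small terms. ∎

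#### 3.4.3 Proof of Lemma 3.1

For any candidate support $U$, write

$$y=\Phi_Ux_U+\xi,\qquad \xi=\Phi_{K\setminus U}x_{K\setminus U}+w .$$

The vector $\xi$ is independent of $\Phi_U$ and has i.i.d. $\mathcal N(0,\sigma_w^2(1+\theta(U)))$ entries. Almost surely $\Phi_U$ has rank $k$. Given $\Phi_U$, the vector $\Pi_U^\perp y=\Pi_U^\perp\xi$ therefore has $\nu$ independent coordinates with this same law, in an orthonormal basis of the range of $\Pi_U^\perp$.

A standard Gaussian variable $X$ satisfies $\mathbb E\,e^{-bX^2/2}=(1+b)^{-1/2}$ for $b>-1$. Taking $b=1+\theta(U)$, and then $b=-t$ for the true support, where $\theta(K)=0$, gives

$$\mathbb E\,L(U)=(2+\theta(U))^{-\nu/2},\qquad \mathbb E\,L(K)^{-t}=(1-t)^{-\nu/2}. \tag{3.6}$$

Let $Z=\sum_{U\in B}L(U)$. If $\hat K_{\rm ML}\in B$, then $Z\ge L(\hat K_{\rm ML})\ge L(K)$. Hölder's inequality with exponents $(1+t)/t$ and $1+t$ now gives

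$$\mathbb P\{\hat K_{\rm ML}\in B\}\le\mathbb E\left[\left(\frac Z{L(K)}\right)^{t/(1+t)}\right]\le(\mathbb EZ)^{t/(1+t)}\big(\mathbb E\,L(K)^{-t}\big)^{1/(1+t)}. \tag{3.7}$$

Substituting (3.6), and using $(1-t)^{-\nu/2}=(\gamma_t^{\nu/2})^t$, proves (3.3). ∎

## 4 Conclusions and Future Work

Reeves's sufficient condition follows from one Gaussian integral, Hölder's inequality and a count of supports. The same argument gives the stronger condition (3.2) and the finite-sample bound (3.3).

The distribution of the sampling matrix enters only through the two expectations in (3.6). Bounding them for other matrix ensembles would be a natural way to extend the result beyond Gaussian sampling.

## Bibliography

[1] G. Reeves, "Sparse signal sampling using noisy linear projections," Tech. Rep. UCB/EECS-2008-3, University of California, Berkeley, Jan. 2008.

[2] M. J. Wainwright, "Information-theoretic bounds on sparsity recovery in the high-dimensional and noisy setting," in *Proc. IEEE Int. Symp. on Information Theory*, Nice, France, 2007.

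[3] M. Akçakaya and V. Tarokh, "Shannon theoretic limits on noisy compressive sampling," arXiv:0711.0366, 2007.

[4] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. on Information Theory*, vol. 58(5), 2012; arXiv:1006.3128.

[5] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. on Information Theory*, vol. 11(1), pp. 3–18, 1965.

[6] C. Aksoylar, G. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," arXiv:1304.0682, 2013.

[7] K. Rahnama Rad, "Sharp sufficient conditions on exact sparsity pattern recovery," arXiv:0910.0456, 2009.
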